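# How Hard Is It to Certify an AUROC Comparison at a Fixed Margin?

Claude

*Autonomous unpublished manuscript*

## Abstract

Does comparing two scores over all population mixtures stay hard when only gaps of a prescribed size matter? Movahhedrad, Hasani Balyani and Mousavi Davoudi showed that every rational symmetric $K\times K$ matrix with entries in $[-1,1]$ gives the AUROC gap of two scalar scores at scale $1/(4(K+1))$. They deduced that exact dominance is coNP-hard. We strengthen both parts of their theorem. Every rational symmetric matrix is realizable at the reciprocal of its maximum average weighted degree, and this scale is optimal up to an absolute constant for every sparsity pattern. Deciding dominance at margin $\eta$ is coW[1]-complete in the parameter $1/\eta$, so hardness persists at margins independent of $K$. Under the Satisfiability Hypothesis, the running-time exponent $O(1/\eta)$ of grid search cannot be lowered to $O(\eta^{-\beta})$ for any $\beta<1$. Unconditionally, sum-of-squares certificates need degree $\Theta(1/\eta)$ in the worst case. The hard instances have at most 35 support points per group, and the same score wins inside every group.

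## 1 Introduction

Two scores can change places in pooled AUROC when the proportions of the underlying groups change. An auditor would like to certify that one score stays ahead for every mixture. In practice the auditor has a tolerance, say one AUROC point, and that tolerance does not shrink when more groups are added.

The realizability theorem of Movahhedrad et al. [1, Theorem 2] shows that the exact question is coNP-hard. It embeds an arbitrary quadratic form in the AUROC gap after multiplying it by $1/(4(K+1))$. Every gap it produces therefore tends to zero as the number $K$ of groups grows, and its authors point out that it gives no hardness at a dimension-independent margin. Their corrected grid [1, Theorem 4] handles margin $\eta$ with $K^{O(1/\eta)}$ evaluations. This leaves two questions. Is the loss of a factor $K$ necessary? If so, does it make fixed-margin audits much easier than grid search suggests?

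We answer both. First, the scale is governed by the density of the interactions between groups. It is constant for patterns of bounded degree and of order $1/K$ for the complete pattern, and we determine its order for every pattern. Scalar scores thus generate a restricted class of quadratic forms.

Second, this restriction does not make the audit easy. Any constraint system of bounded arity can be encoded so that the worst AUROC gap is an explicit function of its optimum, with no loss depending on the alphabet size. Our lower bounds on running time and certificate degree all follow from this encoding.

**Scope and related work.** The model comes from [1] and rests on the cross-group decomposition of Kallus and Zhou [2]. We borrow two devices from [1]: placing the negatives of group $h$ at the point $h$, and ordering examples first by a cell and then by label. Realizing tournaments by independent random variables is the subject of intransitive dice [3]. Alon [4] studied the attainable margin for arbitrary distributions over rankings, where independence is not required. Chen and Xia [5] give coNP-hardness of copositivity with two negative eigenvalues, at a separation that can be exponentially small.

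Our sharp scale combines fractional graph orientation [6] with Haussler's packing theorem [7]. Our encoding realizes the conflict graph of Feige et al. [8] inside a weighted Motzkin–Straus program [9, 10]. Checking consistency on separate stretches of a line also occurs in hardness proofs for multiple-interval graphs [11]. The upper bounds of order $1/\eta$ that we match are classical [12, 13]. The new contributions are the sharp scale, the encoding by scalar scores, and the resulting lower bounds for AUROC.

## 2 Gaps, Scales, and Margins

An *instance* consists of laws $P_1,\dots,P_K$ of a triple $(Y,S_A,S_B)$, where $Y$ is a binary label and $S_A,S_B$ are real scores. The prevalences $\pi_g=P_g(Y=1)$ lie in $(0,1)$. The instance is *balanced* if they all equal $1/2$. It is *finite* if each law is given by a finite list of rational points and masses.

For $q$ in the probability simplex $\mathcal S_K$, let $\Delta(q)=\mathrm{AUC}_A(q)-\mathrm{AUC}_B(q)$ be the gap under $\sum_gq_gP_g$. The worst gap is
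$$\gamma=\min_{q\in\mathcal S_K}\Delta(q).$$
Draw a positive from group $g$ and, independently, a negative from group $h$. Let $d_{gh}\in[-1,1]$ be the probability that $A$ ranks this pair correctly minus the probability that $B$ does, with ties counted as one half. Conditioning on the two groups gives [1, 2]
$$\Delta(q)=\frac{\sum_{g,h}q_gq_h\,\pi_g(1-\pi_h)\,d_{gh}}{p(q)(1-p(q))},\qquad p(q)=\pi^\top q. \tag{1}$$
When the prevalences are equal, this reduces to $\Delta(q)=q^\top dq$.

**Scale.** A symmetric matrix $D$ is *realizable at scale* $\varepsilon>0$ if some instance has $\Delta(q)=\varepsilon q^\top Dq$ throughout $\mathcal S_K$. Write $[K]=\{1,\dots,K\}$. The maximum average weighted degree of $D$ is
$$\rho(D)=\max_{\emptyset\ne S\subseteq[K]}\frac1{|S|}\sum_{g,h\in S}|D_{gh}|.$$

**Margin.** The *margin audit* receives a balanced finite instance and a number $\eta$ whose reciprocal is a positive integer. It is promised that $|\gamma|\ge\eta$ and must decide whether $\gamma>0$. We write $\ell$ for the input length.

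## 3 What Scalar Scores Can Realize

**Theorem 1 (The sharp scale for every sparsity pattern).**

*(a) Given a nonzero rational symmetric matrix $D$ and a rational $0<\varepsilon\le1/\rho(D)$, one can construct in polynomial time a balanced finite instance with $\Delta(q)=\varepsilon q^\top Dq$ for all $q\in\mathcal S_K$.*

*(b) For every nonzero symmetric $0/1$ matrix $H$, there is a symmetric $D$ with $|D_{gh}|=H_{gh}$ that is not realizable at any scale above $2600/\rho(H)$. This holds for arbitrary score laws and prevalences.*

Hence the largest scale that works for all $D$ with $|D_{gh}|\le H_{gh}$ is $\Theta(1/\rho(H))$. If the entries of $D$ are bounded by one, then $\rho(D)\le K$, so part (a) contains the realizability statement of [1]. If each row also has at most $s$ nonzero entries, the scale is at least $1/s$ for every $K$. The case $K=1$ shows that the constant in (a) cannot be raised.

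**Construction.** Each interaction is divided between its two groups so that no group carries total weight above one. To pay its share of the interaction with $h$, group $g$ places some positives just above the negatives of $h$ under one score and just below them under the other.

**Obstruction.** At accuracy $O(1/L)$, each score law can be replaced by $L$ points, so an instance becomes a linear order. Haussler's theorem limits the number of well-separated orders. A direct application loses a factor $\log L$. We remove it by also counting the relabelings of each law's points, which leave the AUROC unchanged. Appendices A.1 and A.2 give the proofs.

Theorem 1(b) concerns reproducing a whole form on a given set of groups. For hardness it is enough to reproduce the sign of a minimum, and we may use more groups.

A *constraint system* of arity $r$ has variables over a finite alphabet $\Gamma$ and $M$ constraints. Constraint $j$ has a scope $V_j$ of $r$ distinct variables and a table of rational costs $c_j:\Gamma^{V_j}\to[-1,1]$. The *value* $\mu$ of the system is the least average cost of an assignment.

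**Theorem 2 (Encoding without loss in the alphabet).** *Given a constraint system, one can construct in polynomial time a balanced finite instance with $K=M|\Gamma|^r$ groups and*
$$\gamma=\frac{\mu}{4(2r+1)^2M(2-\mu)}. \tag{2}$$
*Each group has at most $5(2r+1)$ support points, and $(Y,S_B)$ has the same law in every group. Moreover, $\Delta(q)>0$ whenever $q$ is supported on fewer than $2M/3$ groups.*

**Construction.** A group is an assignment to one constraint. Its examples occupy $2r+1$ cells on the score axis. Two groups that share a variable meet in a cell where $A$ ranks correctly. If they agree on that variable, they also meet in a cell where $A$ ranks incorrectly. The two effects cancel, so only disagreements contribute, and some worst mixture is supported on a consistent assignment.

**Corollary 3 (Dimension-free transfer of quadratic programs).** *Let $D\in[-1,1]^{n\times n}$ be rational and symmetric, let $\nu=\min_{x\in\mathcal S_n}x^\top Dx$, and let $\theta\in(0,1]$ be rational. In time polynomial in the input length and $1/\theta$, one can construct a balanced finite instance with at most $13n^2/\theta^2$ groups and the following property. If $|\nu|\ge\theta$, then $\gamma$ has the sign of $\nu$ and $|\gamma|\ge\theta^3/7500$.*

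The corresponding guarantee from [1] is $\theta/(4(n+1))$, which vanishes as $n$ grows.

## 4 The Cost of a Certified Comparison

### 4.1 Running Time at a Prescribed Margin

Grid search solves the margin audit in time $\ell^{O(1/\eta)}$. No single constant margin can therefore be coNP-hard unless P = NP. What remains to be determined is how the exponent must depend on the margin.

We use the Satisfiability Hypothesis (SH) of Stearns and Hunt [14] in the following equivalent form [15, Lemma 2.1]. For no $\beta<1$ can 3SAT be solved in time $2^{O(s^\beta)}$, where $s$ counts variables plus clauses. As explained in [15], SH is consistent with the recent algorithms refuting the Exponential Time Hypothesis.

**Theorem 4 (Hardness at a prescribed margin).**

*(a) The margin audit, parameterized by $1/\eta$, is coW[1]-complete. It can be solved in time $f(\eta)\,\ell^{O(1)}$ for some computable $f$ if and only if FPT = W[1].*

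*(b) The margin audit is coNP-hard. Under SH, it cannot be solved in time $\ell^{O(\eta^{-\beta})}$ for any $0<\beta<1$.*

*The hardness statements hold even when each group has at most 35 support points, $(Y,S_B)$ has the same law in every group, and $A$ strictly wins within every group.*

In these instances $\mathrm{AUC}_B$ is constant. The lower bounds therefore already apply to estimating the worst-case AUROC of a single score.

### 4.2 Algebraic Certificates

The example showing sharpness of the grid correction in [1] has a convex gap function, so it says nothing against convex relaxations. The next result bounds those without a complexity assumption.

A *certificate of degree $t$* for a balanced instance is a polynomial identity
$$q^\top dq=\sum_{I\subseteq[K]}s_I(q)\prod_{g\in I}q_g+u(q)\Big(\sum_gq_g-1\Big), \tag{3}$$
in which each $s_I$ is a sum of squares and every summand has degree at most $t$. Such an identity proves $\gamma\ge0$. The Pólya, Parrilo and Lasserre hierarchies all produce certificates of this form.

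**Theorem 5 (Optimal certificate degree).** *Every balanced instance with $\gamma\ge\eta>0$ has a certificate of degree $\lceil2/\eta\rceil$. Conversely, there is $c>0$ such that, for every sufficiently small $\eta$, some balanced finite instance with $O(1/\eta)$ groups has $\gamma\ge\eta$ and no certificate of degree at most $c/\eta$.*

The first assertion is the known Pólya-type bound [12]. The second uses the instances of Theorem 2 with $r=3$.

### 4.3 Near the Aligned Boundary

Dominance is easy to decide when each score has the same marginal law in all groups [1, Theorem 6]. Call an instance *$\delta$-aligned* if, for each score, the marginal distribution functions of any two groups differ by at most $\delta$ everywhere.

**Proposition 6 (Alignment rescales the margin).** *In a balanced $\delta$-aligned instance, some mixture whose coordinates are multiples of $1/m$ has gap at most $\gamma+4\delta/m$. Conversely, for every positive integer $J$, a balanced finite instance with gap $\Delta$ can be converted into a balanced $(1/J)$-aligned instance with gap $\Delta/J$ and $J$ times as many support points.*

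A grid with denominator $\lceil5\delta/\eta\rceil$ thus decides the audit. For each fixed $\delta=1/J$, the lower bounds of Theorems 4 and 5 persist on $\delta$-aligned instances, with $\delta/\eta$ in place of $1/\eta$.

## 5 Discussion and Conclusion

Two scalar scores can control about $1/\varepsilon$ arbitrary interactions per group at strength $\varepsilon$, and no more. That capacity is still enough to enforce consistency over alphabets of any size. As a result, the cost of auditing is governed by the inverse margin, and under SH grid search has essentially the best worst-case exponent.

**Limitations.** We have not optimized the constant 2600. Theorem 1(b) concerns the worst choice of signs, and particular matrices, such as the all-ones matrix, admit larger scales. The nearly linear exponent in Theorem 4(b) does not allow an arbitrary prefactor $f(\eta)$. With such a prefactor we exclude only a constant exponent. The upper bounds in Section 4 are stated for balanced instances. All lower bounds are worst-case statements, and we make no empirical claim.

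## Appendix A: Complete Proofs

We write $\operatorname{sym}(d)=(d+d^\top)/2$.

### A.1 Realizability

**Proof of Theorem 1(a).** Form a flow network with a node for each group and a node for each unordered pair $\{g,h\}$, allowing $g=h$. The arc from the source to $\{g,h\}$ has capacity $2\varepsilon|D_{gh}|$ if $g\ne h$, and $\varepsilon|D_{gg}|$ if $g=h$. Each pair has arcs of infinite capacity to its members. Each group has an arc of capacity one to the sink.

Consider a finite cut, and let $S$ be the set of groups on its source side. The cut contains $|S|$ sink arcs and the source arc of every pair not contained in $S$. The source arcs of the remaining pairs have total capacity $\varepsilon\sum_{g,h\in S}|D_{gh}|\le|S|$. So every cut has capacity at least that of all the source arcs together. A rational flow saturating those arcs can therefore be found in polynomial time.

Let $t_{gh}$ be $\operatorname{sgn}(D_{gh})$ times the flow from $\{g,h\}$ to $g$. Then
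$$\operatorname{sym}(t)=\varepsilon D,\qquad\sum_h|t_{gh}|\le1\quad\text{for all }g.$$
Give every group prevalence $1/2$. A negative in group $h$ has $(S_A,S_B)=(h,h)$. A positive in group $g$ has
$$(S_A,S_B)=\big(h+\tfrac13\operatorname{sgn}t_{gh},\ h-\tfrac13\operatorname{sgn}t_{gh}\big)\quad\text{with probability }|t_{gh}|,$$
for each $h$, and has $(0,0)$ with the remaining probability.

The displayed point contributes $\operatorname{sgn}t_{gh}$ against a negative from group $h$, and zero against any other negative. The point $(0,0)$ always contributes zero. Hence $d=t$ and $\Delta(q)=\varepsilon q^\top Dq$. ∎

### A.2 Optimality of the Scale

**Lemma S1.** *If $D$ is realizable at scale $\varepsilon$, then some instance has $\operatorname{sym}(d)=\varepsilon D$.*

*Proof.* By (1), the product $(q^\top Dq)\,p(q)(1-p(q))$ has degree at most two on the affine hull of $\mathcal S_K$. If the prevalences are not all equal, then $p(1-p)$ has degree exactly two there, so $q^\top Dq$ is constant. In that case $\Delta$ is constant, and replacing every $P_g$ by $P_1$ does not change it.

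We may therefore assume equal prevalences. Then $q^\top dq=\varepsilon q^\top Dq$ on $\mathcal S_K$. Evaluating at vertices and edge midpoints gives the claim. ∎

We use Haussler's theorem [7] in the following form. Let a family of $0/1$ functions on a finite probability space have VC dimension at most $v$. If any two members differ on a set of measure greater than $\alpha\in(0,1]$, then the family has at most $e(v+1)(2e/\alpha)^v$ members.

**Lemma S2.** *Let $E$ be a nonempty set of two-element subsets of $[n]$, and let $0<\varepsilon\le1$. Suppose that for every $\sigma\in\{\pm1\}^E$ some $n$-group instance satisfies*
$$\sigma_{gh}(d_{gh}+d_{hg})\ge2\varepsilon\quad\text{for all }\{g,h\}\in E.$$
*Then $|E|\le1296\,n/\varepsilon$.*

*Proof.* Put $L=\lceil8/\varepsilon\rceil$ and $N=4nL$, so that $8\le L\le9/\varepsilon$. The matrix $d$ depends only on $4n$ univariate laws, one for each group, score and label. Index these laws by $\mathcal V=[n]\times\{A,B\}\times\{0,1\}$.

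*Step 1: removing ties.* Fix $\sigma$ and one of the two scores. Let $F$ be the average of its $2n$ distribution functions. Replace each draw $X$ by
$$F(X-)+U\,(F(X)-F(X-)),$$
where $U$ is a fresh uniform variable on $[0,1]$. The new laws average to the uniform law, so none has an atom. Strict comparisons are preserved almost surely. A tie between independent draws occurs almost surely at an atom of $F$, and is now broken evenly. Thus $d$ is unchanged, and we may assume that all $4n$ distribution functions $G_v$ are continuous.

*Step 2: passing to points.* For each $v\in\mathcal V$, choose $x^\sigma_{v,1}<\dots<x^\sigma_{v,L}$ with
$$(i-1)/L<G_v(x^\sigma_{v,i})<i/L.$$
Each condition defines a nonempty open interval, so all $N$ points can be chosen distinct. The uniform law on the $L$ points of $v$ has distribution function within $1/L$ of $G_v$.

For independent $X$ and $Z$ we have $\mathbb P(X>Z)=\mathbb E\,G_Z(X-)=1-\mathbb E\,G_X(Z)$. Replacing one law therefore changes this probability by at most $1/L$. After all replacements, the new matrix $\hat d$ satisfies $|\hat d_{gh}-d_{gh}|\le4/L$. Consequently
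$$\sigma_{gh}(\hat d_{gh}+\hat d_{hg})\ge2\varepsilon-8/L\ge8/L\qquad(\{g,h\}\in E). \tag{S1}$$

*Step 3: a class of small VC dimension.* Let $\Omega=\mathcal V\times[L]$, and fix a reference orientation of each pair in $\Omega$. A linear order on $\Omega$ is then a $0/1$ function on pairs. Any set of $N$ pairs contains a cycle, and no linear order orients a cycle cyclically. The class of linear orders therefore has VC dimension at most $N-1$.

We distinguish two kinds of pairs.

- The *cross pairs* of $\{g,h\}\in E$ join a positive point of one of these groups to a negative point of the other, for the same score. Each element of $E$ has $4L^2$ cross pairs, and different elements have disjoint sets of them.
- The *internal pairs* join two points with the same index $v$. There are $N(L-1)/2$ of them.

Spread probability $1/2$ uniformly over the cross pairs and $1/2$ uniformly over the internal pairs.

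For a tuple $\tau=(\tau_v)_{v\in\mathcal V}$ of permutations of $[L]$, let $\prec_{\sigma,\tau}$ be the order obtained by placing $(v,i)$ at $x^\sigma_{v,\tau_v(i)}$.

*Step 4: separating signs.* By Hoeffding's inequality, a Hamming ball of radius $|E|/4$ contains at most a fraction $e^{-|E|/8}$ of $\{\pm1\}^E$. Greedy selection gives a set $\Sigma$ of at least $e^{|E|/8}$ sign vectors, any two of which differ in more than $|E|/4$ coordinates.

For every $\tau$, the number $\hat d_{gh}+\hat d_{hg}$ equals $L^{-2}$ times one fixed signed sum of the comparison indicators of $\prec_{\sigma,\tau}$ on the cross pairs of $\{g,h\}$. Suppose $\sigma_{gh}\ne\sigma'_{gh}$. By (S1), the orders $\prec_{\sigma,\tau}$ and $\prec_{\sigma',\tau'}$ then differ on at least $16L$ of these $4L^2$ pairs, whatever $\tau$ and $\tau'$ are. For distinct $\sigma,\sigma'\in\Sigma$, the two orders thus differ on more than a fraction $1/L$ of all cross pairs.

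*Step 5: separating relabelings.* The restriction of $\prec_{\sigma,\tau}$ to internal pairs depends only on $\tau$. The number of internal pairs on which $\tau$ and $\tau'$ disagree is the total number of inversions of the permutations $\tau'_v\tau_v^{-1}$.

A permutation is determined by its inversion table, whose entries sum to its number of inversions. For fixed $\tau$, the tuples $\tau'$ with at most $N/2$ disagreements therefore inject into the vectors of $N$ nonnegative integers with sum at most $N/2$. There are $\binom{3N/2}{N}\le2^{3N/2}$ such vectors.

Greedy selection gives a set $T$ of tuples with
$$|T|\ge(L!)^{4n}\,2^{-3N/2}\ge\Big(\frac{L}{2^{3/2}e}\Big)^N,$$
any two of which disagree on more than $N/2$ internal pairs. This is more than a fraction $1/L$ of the internal pairs.

*Step 6: packing.* By Steps 4 and 5, the orders indexed by $\Sigma\times T$ pairwise differ on sets of measure greater than $1/(2L)$. Haussler's theorem gives
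$$e^{|E|/8}\Big(\frac{L}{2^{3/2}e}\Big)^N\le eN(4eL)^{N-1}=n(4eL)^N.$$
The powers of $L$ cancel. Since $\ln n\le n\le N/32$,
$$|E|/8\le\ln n+N\big(2+\tfrac72\ln2\big)\le4.5N.$$
Hence $|E|\le144nL\le1296\,n/\varepsilon$. ∎

**Proof of Theorem 1(b).** Suppose that every symmetric signing of $H$ is realizable at some scale above $2600/\rho(H)$. Choose such a scale for each signing, and let $\varepsilon$ be the least of them. Lemma S1 and $|d_{gh}|\le1$ give $\varepsilon\le1$, so $\rho(H)>2600$.

Let $S$ attain $\rho(H)$, put $n=|S|$, and let $E$ consist of the two-element subsets $\{g,h\}\subseteq S$ with $H_{gh}=1$. Then $\rho(H)\le1+2|E|/n$, and in particular $E$ is nonempty. Every sign vector on $E$ extends to a signing of $H$. Restricting the instances of Lemma S1 to $S$ gives the hypothesis of Lemma S2. Therefore $\varepsilon\rho(H)\le1+2\cdot1296<2600$, a contradiction. ∎

### A.3 Encoding Constraint Systems

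**Proof of Theorem 2.** Put $R=2r+1$. The groups are the pairs $g=(j,a)$ with $j\in[M]$ and $a\in\Gamma^{V_j}$. Give group $g$ prevalence $1/2$ and weight $w_g=2-c_j(a)\in[1,3]$.

Create the following cells, each with a bias $b\in[-1,1]$:

- one cell for each group $g$, with bias $1/w_g$;
- one cell for each variable $v$, with bias $1$;
- one cell for each variable–symbol pair $(v,y)$, with bias $-1$.

Number the cells by distinct integers. Group $(j,a)$ *visits* $R$ cells: its own cell, and the cells $v$ and $(v,a_v)$ for $v\in V_j$.

Within a group, draw $Z$ uniformly from the visited cells, independently of $Y$. A negative has $S_A=3Z$. A positive has $S_A=3Z\pm1$ with probabilities $(1\pm b_Z)/2$. Negatives have $S_B=0$. Independently of $S_A$, positives have $S_B=\pm1$ with probabilities $\frac12\pm\frac1{4R^2M}$. Each group has $R$ negative support points and at most $4R$ positive ones.

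Under a mixture $q$, both classes have the same cell distribution
$$u_z=\frac1R\sum_{g\text{ visits }z}q_g.$$
Examples in different cells are ordered by cell number, so
$$\mathrm{AUC}_A(q)=\sum_{z>z'}u_zu_{z'}+\sum_z\frac{1+b_z}2u_z^2=\frac12+\frac12\sum_zb_zu_z^2=\frac12+\frac{q^\top Qq}{2R^2}.$$
Here $Q_{gh}$ is the sum of the biases of the cells visited by both $g$ and $h$. A shared variable contributes zero if the two groups agree on it, and one otherwise. Thus $Q_{gg}=1/w_g$, and for $g\ne h$ the entry $Q_{gh}$ counts the variables on which $g$ and $h$ disagree. Since $\mathrm{AUC}_B(q)=\frac12+\frac1{4R^2M}$,
$$\Delta(q)=\frac1{2R^2}\Big(q^\top Qq-\frac1{2M}\Big). \tag{S2}$$

We minimize $q^\top Qq$ by the Motzkin–Straus argument [9, 10]. Take a minimizer whose support $I$ is smallest. Suppose $g,h\in I$ disagree on a variable. Along the segment that moves mass between $g$ and $h$, the objective has quadratic coefficient $Q_{gg}+Q_{hh}-2Q_{gh}\le0$. One endpoint of the segment is then a minimizer with smaller support, which is impossible.

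The groups in $I$ are therefore restrictions of a single assignment. The $M$ restrictions of any assignment have total weight at most $M(2-\mu)$, and all weights are positive. By Cauchy–Schwarz,
$$q^\top Qq=\sum_{g\in I}\frac{q_g^2}{w_g}\ge\frac1{\sum_{g\in I}w_g}\ge\frac1{M(2-\mu)}.$$
Equality is attained by taking $q_g$ proportional to $w_g$ on the restrictions of an optimal assignment. Substituting into (S2) gives (2).

Finally, $Q$ is entrywise nonnegative and its diagonal entries are at least $1/3$. If $q$ has $k<2M/3$ nonzero coordinates, then $q^\top Qq\ge1/(3k)>1/(2M)$, so $\Delta(q)>0$. ∎

Since $1\le2-\mu\le3$, equation (2) implies
$$\operatorname{sgn}\gamma=\operatorname{sgn}\mu,\qquad|\gamma|\ge\frac{|\mu|}{300M}\ \ (r=2),\qquad|\gamma|\ge\frac{|\mu|}{588M}\ \ (r=3). \tag{S3}$$

The next lemma is the standard sampling bound for the simplex [12, 13].

**Lemma S3.** *Let $D\in[-1,1]^{n\times n}$ be symmetric, let $\nu=\min_{x\in\mathcal S_n}x^\top Dx$, and for $m\ge2$ put*
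$$\mu_m(D)=\min_{a\in[n]^m}\binom m2^{-1}\sum_{i<j}D_{a_ia_j}.$$
*Then $\nu-2/m\le\mu_m(D)\le\nu$.*

*Proof.* If the $a_i$ are drawn independently from a minimizing $x$, the displayed average has expectation $\nu$. This gives the upper bound. If $x$ is the empirical distribution of a minimizing $a$, then
$$\nu\le x^\top Dx\le(1-1/m)\mu_m(D)+1/m\le\mu_m(D)+2/m.\qquad∎$$

**Proof of Corollary 3.** Let $m=\lceil4/\theta\rceil\le5/\theta$. Take $m$ variables over $[n]$, with one constraint of cost $D_{a_ia_j}$ for each $i<j$. This system has value $\mu_m(D)$ and $M\le25/(2\theta^2)$ constraints. If $|\nu|\ge\theta$, Lemma S3 shows that its value has the sign of $\nu$ and modulus at least $\theta/2$. Theorem 2 produces $Mn^2$ groups, and (S3) gives $|\gamma|\ge\theta^3/7500$. ∎

### A.4 Hardness at a Prescribed Margin

**Proof of Theorem 4(a).** Deciding whether a graph has a $k$-clique is W[1]-complete in the parameter $k$ [16]. We give parameterized reductions in both directions between its complement and the audit.

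Given a graph and $k\ge3$, take $k$ variables ranging over its vertices, with one constraint for each of the $M=\binom k2$ pairs. The cost is $-1/(2M)$ if the two chosen vertices are distinct and adjacent, and $1-1/(2M)$ otherwise. Then $\mu=-1/(2M)$ if a $k$-clique exists, and $\mu\ge1/(2M)$ if none does.

By (S3), the instance of Theorem 2 satisfies the promise with $\eta=1/(600M^2)$. It has $\gamma>0$ exactly when there is no $k$-clique. The construction takes polynomial time, and $\eta$ depends only on $k$.

Conversely, take an audit instance and put $m=4/\eta$. Round each entry of $\operatorname{sym}(d)$ to a nearest multiple of $\eta/2$, keeping the matrix symmetric, and call the result $\tilde D$. Lemma S3 gives
$$|\mu_m(\tilde D)-\gamma|\le\eta/4+\eta/2<\eta,$$
so $\mu_m(\tilde D)$ has the sign of $\gamma$.

Enumerate all arrays $(y_{ij})_{1\le i<j\le m}$ of multiples of $\eta/2$ in $[-1,1]$ with negative sum. Their number depends only on $\eta$. For each array, form the graph on $[m]\times[K]$ that joins $(i,g)$ to $(j,h)$, for $i<j$, exactly when $\tilde D_{gh}=y_{ij}$. The disjoint union of these graphs has an $m$-clique if and only if $\mu_m(\tilde D)<0$. ∎

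**Proof of Theorem 4(b).** We use Dinur's nearly linear PCP theorem [17], as stated in [15, Section 5]. There are a constant $\theta_0>0$ and a polynomial-time map from 3CNF formulas of size $s$ to 3CNF formulas with $M\le s(\log s)^{O(1)}$ clauses, with two properties. Satisfiable formulas map to satisfiable formulas. If the input is unsatisfiable, every assignment violates at least $\theta_0M$ output clauses.

We may assume that $1/\theta_0$ is an integer and that $M\ge2$. Pad each scope to three distinct variables using dummy variables. Give a clause cost $-\theta_0/2$ when it is satisfied and $1-\theta_0/2$ otherwise. Then $|\mu|\ge\theta_0/2$, and $\mu>0$ exactly when the input is unsatisfiable.

By (S3), Theorem 2 yields an audit instance with $\eta=\theta_0/(1176M)$ and $\ell=M^{O(1)}$. This proves coNP-hardness. An algorithm with running time $\ell^{O(\eta^{-\beta})}$ would decide the input formula in time
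$$s^{O(1)}+2^{O(M^\beta\log M)}\le2^{s^{\beta+o(1)}},$$
contrary to SH.

Both hardness reductions have $r\le3$ and $M\ge2$. The restrictions listed at the end of Theorem 4 therefore follow from Theorem 2. ∎

### A.5 Certificate Degree

**Proof of Theorem 5.** Let $D=\operatorname{sym}(d)$ and $m=\lceil2/\eta\rceil\ge2$. Expanding gives
$$(q^\top Dq)\Big(\sum_gq_g\Big)^{m-2}=\sum_{a\in[K]^m}\Big[\binom m2^{-1}\sum_{i<j}D_{a_ia_j}\Big]q_{a_1}\cdots q_{a_m}.$$
By Lemma S3, each bracket is at least $\gamma-2/m\ge0$. Each monomial is a square times a squarefree monomial. The left side differs from $q^\top Dq$ by a multiple of $\sum_gq_g-1$ of degree at most $m$. This gives a certificate of degree $m$.

For the lower bound we use the theorem of Grigoriev [18] and Schoenebeck [19]. There are constants $C_0,c_0>0$ such that, for all large $n$, some system of $M\le C_0n$ parity equations on $\{0,1\}^n$ has the following properties.

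1. Each equation involves three distinct variables, and every assignment violates at least a third of the equations.
2. There is a linear functional $\tilde{\mathbb E}$ on the functions $\{0,1\}^n\to\mathbb R$ of degree at most $c_0n$ such that $\tilde{\mathbb E}1=1$, such that $\tilde{\mathbb E}f^2\ge0$ whenever $\deg f\le c_0n/2$, and such that $\tilde{\mathbb E}$ vanishes on the violation indicator of each equation.

Take $n=\lfloor1/(3528C_0\eta)\rfloor$. Give an equation cost $-1/6$ when it is satisfied and $5/6$ otherwise, so that $\mu\ge1/6$. Theorem 2 and (S3) give an instance with $8M=O(1/\eta)$ groups and $\gamma\ge1/(3528M)\ge\eta$.

We transfer $\tilde{\mathbb E}$ through the conflict graph, as is done for independent sets in [19]. For $g=(j,a)$, let $\chi_g(x)$ indicate that $x$ agrees with $a$ on $V_j$, and set $q_g(x)=\chi_g(x)/M$. Each $q_g$ has degree three, and $q(x)\in\mathcal S_K$ for every Boolean $x$.

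We have $\chi_g^2=\chi_g$, and $\chi_g\chi_h=0$ when $g$ and $h$ disagree on a variable. Hence
$$q(x)^\top Qq(x)=\frac1{M^2}\sum_g\frac{\chi_g(x)}{w_g}.$$
Satisfying assignments have weight $13/6$ and violating ones have weight $7/6$. The terms belonging to one equation therefore sum to $6/13$ plus a multiple of its violation indicator. It follows that
$$\tilde{\mathbb E}[q^\top Qq]=\frac6{13M}<\frac1{2M},$$
and (S2) gives $\tilde{\mathbb E}[q^\top dq]<0$.

Suppose that (3) holds with $t\le c_0n/6$, and substitute $q=q(x)$. The last summand vanishes. Every other summand is a sum of terms
$$f(q)^2\prod_{g\in I}q_g=M^{|I|}\Big(f(q)\prod_{g\in I}q_g\Big)^2.$$
The function being squared has degree at most $3t\le c_0n/2$ in $x$. Thus $\tilde{\mathbb E}[q^\top dq]\ge0$, a contradiction. Every certificate therefore has degree greater than $c_0n/6=\Omega(1/\eta)$. ∎

### A.6 Approximate Alignment

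**Proof of Proposition 6.** For a balanced $\delta$-aligned instance, the alignment inequality of [1, Theorem 6] specializes to
$$\Big|\Delta(q)-\sum_gq_gd_{gg}\Big|\le8\delta\sum_{g<h}q_gq_h\le4\delta.$$
Let $\hat q$ be the empirical distribution of $m$ independent draws from a worst mixture $q$. Then
$$\mathbb E\,\Delta(\hat q)=\Big(1-\frac1m\Big)\Delta(q)+\frac1m\sum_gq_gd_{gg}\le\gamma+\frac{4\delta}m,$$
so some outcome has at most this gap.

For the converse, let $\Lambda$ be an integer larger than the range of all score values. Add $\Lambda U$ to both scores of each example, where $U$ is uniform on $[J]$ and independent of everything else.

If two examples have different values of $U$, both scores rank them the same way. With probability $1/J$ the values of $U$ coincide, and the original comparison applies. The new gap is therefore $\Delta/J$.

The new scores lie in $J$ disjoint intervals, each of mass $1/J$ in every group. Any two marginal distribution functions of the same score thus differ by at most $1/J$. ∎
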